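# Causal Regularization without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Janzing's linear model of confounding, $\ell$ hidden sources with random coefficients perturb a regression exactly as a sample of size $\ell$ does. We ask whether this exchange rate survives in non-linear models, and find that independent sources are then worth far more than samples. Let i.i.d. sub-Gaussian sources influence the predictor in an arbitrary way. The minimax error for an $s$-smooth causal function of $d$ variables is
$$(1+o(1))\,\sigma^2V\,\frac ds\,\frac{\log\ell}{\ell},$$
where $V$ is the variance of the confounding term and $\sigma^2$ is the optimal sub-Gaussian constant of a source. The finite sample rate $\ell^{-2s/(2s+d)}$ can return if the sources are merely uncorrelated. For power law tails we find the intermediate rate, which has a phase transition.

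For Gaussian sources and Lipschitz functions on a metric space, we further determine the minimax error and the worst-case causal generalization gap up to universal constants, for every $\ell$. Both are governed by the complexity of the *input space*, where statistical learning theory has the complexity of the *function class*.

## 1 Introduction

A regression of a target $Y$ on a predictor $X$ can miss the causal influence of $X$ on $Y$ for two reasons: the sample is finite, or there are hidden common causes. Building on Janzing and Schölkopf (2018), Janzing (2019) described a linear model in which the two errors have the same distribution, with the number $\ell$ of confounding sources in the role of the sample size. For non-linear classes he bounded the gap between interventional and observational loss by a term of order $\sqrt{d_{\rm corr}/\ell}$, where the *correlation dimension* $d_{\rm corr}$ counts parameters that correlate with the sources.

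The linear theory has since been sharpened. Vankadara et al. (2022) computed the asymptotic causal risk of Ridge regression, and Rendsburg et al. (2022) gave a consistent estimator of confounding strength. Work on dense confounding (Ćevid et al., 2020; Wang and Shah, 2025) treats the opposite regime, in which few confounders act on many predictors. Here we ask how many samples a source is worth when the causal function is only known to be smooth.

**Scenario 1: finitely many samples.** From $n$ unconfounded noisy observations, an $s$-smooth function on $[0,1]^d$ can be estimated with squared error of order $n^{-2s/(2s+d)}$, and no better (Stone, 1982). More generally, the optimal error $\varepsilon^2$ is found by equating $n\varepsilon^2$ with the metric entropy of the function class (Yang and Barron, 1999).

**Scenario 2: finitely many sources.** We use the non-linear model of Janzing (2019). The sources form a centred row vector $Z\in\mathbb R^\ell$ with identity covariance. The predictor $X$ takes values in a bounded, complete, separable metric space $(\mathcal X,\rho)$ and is generated from $Z$ by an arbitrary Markov kernel. A second arbitrary kernel generates from $X$ a variable $Y'$ of finite variance. We call these two kernels the *mechanisms*. Finally,
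$$Y=Y'+Zc,$$
where $c$ is drawn once, independently of the mechanisms, from the uniform distribution on the sphere of radius $\sqrt V$. We write $\mathbf E_c$ for the average over this draw, and $\|f\|$ for the norm of a function in $L^2(P_X)$.

The causal function is $g(x):=\mathbf E[Y'|X=x]=\mathbf E[Y|do(x)]$. Let $L_{\rm obs}(f):=\mathbf E(Y-f(X))^2$. Let $L_{\rm do}(f)$ be the same loss when $X$ is set by intervention to an independent draw from $P_X$. Expanding the squares gives
$$L_{\rm do}(f)-L_{\rm obs}(f)=2\,\mathbf E[(f-g)(X)Z]\,c,\qquad L_{\rm do}(f)-L_{\rm do}(g)=\|f-g\|^2.\tag{1}$$
The first identity is Janzing's Lemma 1, apart from the factor 2.

An estimator $\hat g$ receives the *entire* distribution $P_{X,Y}$. It may also know $\ell$, $V$ and the law of $Z$. The minimax causal risk of a class $\mathcal F$ is
$$R_\ell(\mathcal F):=\inf_{\hat g}\ \sup_{\text{mechanisms with }g\in\mathcal F}\ \mathbf E_c\|\hat g-g\|^2 .$$

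The analogy with overfitting suggests that $R_\ell$ behaves like the risk in scenario 1 with $n=\ell$. For independent light-tailed sources it does not. Learning which of $k$ cells contains $X$ reveals at most $\log k$ nats about $Z$, and this limits how far the conditional mean of $Z$ can move. That principle is known from adaptive data analysis (Russo and Zou, 2016) and from estimation under communication constraints (Barnes, Han and Özgür, 2020). Our contribution is to determine the resulting causal risks, with lower bounds that hold against every use of $P_{X,Y}$.

Section 2 replaces the correlation dimension by a quantity that can be exponentially smaller. Section 3 gives the tool for lower bounds. Section 4 determines the minimax risks, and Section 5 the uniform generalization gap. Longer proofs are in the appendix.

## 2 The dimension that confounding can see

**Definition 1 (effective dimension).** Let $\mathcal S$ be a finite-dimensional subspace of $L^2(P_X)$, and let $\Pi$ be the orthogonal projection of random variables onto $\{f(X):f\in\mathcal S\}$. Set
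$$d_{\rm eff}:=\sum_{j=1}^\ell\|\Pi Z_j\|^2 .$$

By Bessel's inequality, $f\mapsto\mathbf E[f(X)Z]$ is a contraction on $\mathcal S$. Its rank is $d_{\rm corr}$ and its squared Hilbert–Schmidt norm is $d_{\rm eff}$. Hence $d_{\rm eff}\le d_{\rm corr}\le\dim\mathcal S$. Since $\mathbf E_c\,cc^T=(V/\ell)I$, the population least squares fit $\Pi Y=\Pi g+\Pi(Zc)$ satisfies
$$\mathbf E_c\|\Pi Y-g\|^2=\|\Pi g-g\|^2+\frac V\ell\,d_{\rm eff}.\tag{2}$$

Adjoining $g$ to $\mathcal S$ increases $d_{\rm eff}$ by at most one. So (1) and Cauchy–Schwarz give, in expectation, Janzing's bound with $d_{\rm eff}$ in place of $d_{\rm corr}$:
$$\mathbf E_c\sup_{f\in\mathcal S,\ \|f-g\|\le b}\big|L_{\rm do}(f)-L_{\rm obs}(f)\big|\le2b\sqrt{V(d_{\rm eff}+1)/\ell}.$$

Call $Z$ *$\sigma^2$-sub-Gaussian* if $\mathbf Ee^{Zu}\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\mathbb R^\ell$.

**Theorem 1 (effective dimension of piecewise models).** Partition $\mathcal X$ into $k$ Borel cells. Let $\mathcal S$ be a direct sum of $k$ spaces of dimension at most $D$, one supported on each cell. Then the following hold for all mechanisms.

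(a) If $Z$ is $\sigma^2$-sub-Gaussian, then $d_{\rm eff}\le\sigma^2\big(\sqrt D+\sqrt{2\log k}\big)^2$.

(b) Let the $Z_j$ be independent with $P(|Z_j|>t)\le Ct^{-p}$ for all $t>0$, where $p>2$. If $k\le\ell^a$ with $a\ge1$, then $d_{\rm eff}\le C'D\min(k,\ell)^{2/p}$, where $C'$ depends only on $C,p,a$.

A model with $kD$ parameters thus costs only about $D+\log k$. For piecewise constant functions, (a) is, up to constants, a case of Theorem 2 of Barnes, Han and Özgür (2020). For an example, let $Z$ be Gaussian and let $X$ be the index of the largest of $Z_1,\dots,Z_k$. The space of all functions of $X$ has $d_{\rm corr}=k-1$, but $d_{\rm eff}=O(\log k)$.

## 3 Causal mechanisms that imitate confounders

Lower bounds face an obstacle that is absent from scenario 1. The estimator knows $P_{X,Y}$ exactly, so it might read off the confounding from conditional variances or higher moments. Making two distributions close is of no use: they have to be equal. Nor can we tailor the noise in $Y'$ to $c$, because $c$ is drawn independently of the mechanisms.

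Instead, we let the noise in $Y'$ imitate many independent copies of the confounder. The observed distribution then does not reveal which copy is the real one. A related use of exchangeability appears in the analysis of shuffling by Feldman, McMillan and Talwar (2021).

**Definition 2 (labels and cells).** A *label of size $k$ and gain $Q$* is a random variable $T$, jointly distributed with $Z$ and uniform on $\{1,\dots,k\}$, such that $m_i:=\mathbf E[Z|T=i]$ satisfies $\|m_i\|^2=Q$ for every $i$.

A class $\mathcal F$ has *$k$ cells of height $\delta$ and weight $\eta$* if there are disjoint Borel sets $A_1,\dots,A_k$, probability measures $P_i$ on $A_i$, and a Borel function $\varphi:\mathcal X\to[0,1]$ such that:

- $\varphi$ has the same distribution under every $P_i$, with $\int\varphi^2dP_i=\eta>0$;
- for each $\theta\in[-\delta,\delta]^k$, some $g_\theta\in\mathcal F$ equals $\theta_i\varphi$ on $A_i$ for all $i$.

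**Lemma 1 (lower bound by imitation).** Given such a label and such cells, put $\tau^2:=VQ/\ell$. For every divisor $B\ge2$ of $k$,
$$R_\ell(\mathcal F)\ge\eta\,\tau^2\Big(1-\frac1B-\frac{2B^2\tau}{\delta}\Big).\tag{3}$$
If $k$ is even, then also
$$R_\ell(\mathcal F)\ge\frac\eta4\min\{\tau^2,\,2^{-10}\delta^2\}.\tag{4}$$
Both bounds hold with $P_X$ fixed to $\frac1k\sum_iP_i$.

## 4 Minimax risk of causal regression

### 4.1 Lipschitz functions

Let ${\rm Lip}$ be the class of 1-Lipschitz functions on $\mathcal X$. Let $M(\varepsilon)\le\infty$ be the largest number of points of $\mathcal X$ with pairwise distances at least $\varepsilon$.

**Theorem 2 (entropy equation on the input space).** Let $Z\sim\mathcal N(0,I)$ and
$$\varepsilon_*^2:=\sup_{\varepsilon>0}\ \min\Big\{\varepsilon^2,\ \frac{V\log M(\varepsilon)}{\ell},\ V\Big\}.$$
For every $\mathcal X$, $\ell$ and $V$,
$$2^{-14}\varepsilon_*^2\le R_\ell({\rm Lip})\le8\,\varepsilon_*^2 .$$

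*Proof.* The regression $\mathbf E[Y|X]$ has error at most $V$, which gives the upper bound if $\varepsilon_*^2=V$. Otherwise take $\varepsilon>\varepsilon_*$, so that $V\log M(\varepsilon)/\ell\le\varepsilon_*^2$. Fit constants on the $k=M(\varepsilon)$ Voronoi cells of a largest $\varepsilon$-separated set. The first term of (2) is at most $\varepsilon^2$. Theorem 1(a) gives $d_{\rm eff}\le2+4\log k\le7\log k$ for $k\ge2$, while $d_{\rm eff}=0$ for $k=1$. Now let $\varepsilon\downarrow\varepsilon_*$.

For the lower bound, take $\varepsilon$ with $M(\varepsilon)\ge2$ and put $J:=\min\{\ell,\lfloor\log_2M(\varepsilon)\rfloor\}$. The signs of $Z_1,\dots,Z_J$ form a label of size $2^J$ and gain $2J/\pi$. By Lipschitz extension, any $2^J$ points that are $\varepsilon$-separated form cells of height $\varepsilon/2$ and weight 1. Since $J\ge\frac12\min\{\ell,\log M(\varepsilon)\}$, the claim follows from (4). ∎

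In scenario 1 the relevant entropy is that of ${\rm Lip}$, which is at least of order $M(2\varepsilon)$ in the supremum norm. Here it is $\log M(\varepsilon)$. Even infinite-dimensional predictors therefore admit polynomial rates: if $\log M(\varepsilon)\asymp\varepsilon^{-\alpha}$, then $R_\ell\asymp\ell^{-2/(2+\alpha)}$.

### 4.2 Smooth functions and the tails of the sources

For $s>0$, let $\mathcal H^s$ be the unit Hölder ball on $[0,1]^d$. Its members have partial derivatives up to order $\lceil s\rceil-1$ bounded by 1, and those of top order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant 1.

**Theorem 3 (what a source is worth).** Fix $s,d,V$ and let $\ell\to\infty$. In (a) and (b), the sources are i.i.d. from a fixed law with mean 0 and variance 1.

(a) Let $\sigma^2:=\sup_{\lambda\ne0}2\lambda^{-2}\log\mathbf Ee^{\lambda Z_1}\in[1,\infty]$. Then
$$\lim_{\ell\to\infty}\frac{\ell}{\log\ell}\,R_\ell(\mathcal H^s)=\sigma^2\,V\,\frac ds .$$

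(b) If $P(|Z_1|>t)\asymp t^{-p}$ for $t\ge1$, where $p>2$, then
$$R_\ell(\mathcal H^s)\asymp\min\Big\{\ell^{-\frac{ps}{ps+d}},\ \ell^{-1+\frac2p}\Big\}.$$

(c) For arbitrary uncorrelated sources, $R_\ell(\mathcal H^s)\lesssim\ell^{-2s/(2s+d)}$, and some sequence of source distributions attains this order.

All lower bounds hold with $X$ uniformly distributed.

By (a), the rate $\log\ell/\ell$ holds for i.i.d. sources if and only if they are sub-Gaussian. Dimension and smoothness then affect only the constant. In this case $\ell$ sources are worth about $(\ell/\log\ell)^{1+d/(2s)}$ samples.

The exponent in (b) tends to Stone's exponent as $p\downarrow2$, and to 1 as $p\to\infty$. It changes form at $s/d=1/2-1/p$. Below this threshold an optimal partition has more cells than there are sources, and the error is set by the size of the largest source.

The imitation in Lemma 1 gives $Y'$ a large variance, which the model permits. Part (a) does not owe its order to this freedom. Under the restriction ${\rm Var}(Y')\le V$, at least half of the constant remains (Section 7.4).

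## 5 Uniform generalization from observational to interventional loss

We now return to the quantity bounded by Janzing (2019). His bound is uninformative for ${\rm Lip}$, whose correlation dimension can equal $\ell$. Define
$$G_\ell:=\sup_{\rm mechanisms}\ \mathbf E_c\sup_{f\in{\rm Lip}}\big(L_{\rm do}(f)-L_{\rm obs}(f)\big).$$
For a finite set $S\subset\mathcal X$, Talagrand's functional is
$$\gamma_2(S):=\inf\ \max_{x\in S}\sum_{n\ge0}2^{n/2}\,{\rm diam}\,A_n(x).$$
The infimum runs over refining sequences of partitions $\mathcal A_n$ of $S$ with $|\mathcal A_0|=1$ and $|\mathcal A_n|\le2^{2^n}$, and $A_n(x)$ is the cell containing $x$.

**Theorem 4 (two-sided causal generalization bound).** Let $Z\sim\mathcal N(0,I)$. With universal constants, for every $\mathcal X$, $\ell$ and $V$,
$$G_\ell\asymp\sqrt{\frac V\ell}\ \sup_{S\subset\mathcal X,\ |S|\le2^\ell}\gamma_2(S).$$

For the Euclidean unit ball of $\mathbb R^d$ this gives $G_\ell\asymp\sqrt{V\min(1,d/\ell)}$. The class of all Lipschitz functions thus obeys a bound of the order that the correlation dimension gives for linear ones. By contrast, sample means of Lipschitz functions converge uniformly only at rate $n^{-1/d}$ for $d\ge3$ (Dudley, 1969).

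The upper bound combines chaining with an information inequality, in the spirit of Asadi, Abbe and Verdú (2018). Here the chaining runs over inputs instead of hypotheses.

## 6 What remains of the analogy?

For linear models there is a single cell, and a source is worth a sample. The analogy breaks when capacity is added by localization. A partition with $k\asymp n^{d/(2s+d)}$ cells is statistically optimal for $n$ samples. By Theorem 1, sub-Gaussian confounding adds only $O(V\log n/\ell)$ to the error of the population fit on this partition. As long as $n$ is polynomial in $\ell$, this is within a constant factor of the unavoidable error.

Regularization still cannot be dropped. If $X$ encodes the signs of all $\ell$ Gaussian sources, unrestricted regression has error $2V/\pi$ for every $\ell$.

These conclusions rest on the confounder entering $Y$ additively, with isotropic coefficients. The optimal estimators also use $\ell$, which is not observed. We have not addressed how to choose the partition without it.

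## 7 Appendix

The even moments of a coordinate of $c$ are at most those of $\mathcal N(0,V/\ell)$. So for a row vector $m$ with $\tau^2=V\|m\|^2/\ell$ we have $\mathbf E_c(mc)^2=\tau^2$ and $\mathbf E_c(mc)^4\le3\tau^4$. Hölder's inequality and the Chernoff bound then give
$$\mathbf E_c|mc|\ge\tau/\sqrt3,\qquad\mathbf E_c|mc|^3\le\sqrt3\,\tau^3,\qquad P(|mc|>t)\le2e^{-t^2/(2\tau^2)}.\tag{5}$$

### 7.1 Proof of Theorem 1

For a cell $A$, write $1_A$ for the indicator of $X\in A$ and $p_A$ for its probability. Let $\phi_1,\phi_2,\dots$ be an orthonormal basis of the part of $\mathcal S$ supported on $A$. Let $\Gamma_A$ be the orthogonal projection of $\mathbb R^\ell$ onto the span of the vectors $\mathbf E[\phi_i(X)Z]$. It has rank at most $D$. Bessel's inequality, applied to each coordinate of $1_AZ\Gamma_A$, gives
$$\sum_i\|\mathbf E[\phi_i(X)Z]\|^2=\sum_i\|\mathbf E[\phi_i(X)1_AZ\Gamma_A]\|^2\le\mathbf E\big[1_A\|Z\Gamma_A\|^2\big].$$
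Hence
$$d_{\rm eff}\le\sum_A\mathbf E\big[1_A\|Z\Gamma_A\|^2\big].\tag{6}$$

(a) Let $W\sim\mathcal N(0,I)$ be independent of $Z$, and let $0<\lambda<1$. Then
$$\mathbf Ee^{\lambda\|Z\Gamma_A\|^2/(2\sigma^2)}=\mathbf Ee^{\sqrt\lambda\,Z\Gamma_AW/\sigma}\le\mathbf Ee^{\lambda\|\Gamma_AW\|^2/2}\le(1-\lambda)^{-D/2}.$$
Conditioning on $X\in A$ costs at most a factor $1/p_A$. Jensen's inequality and $-\log(1-\lambda)\le\lambda/(1-\lambda)$ yield
$$\mathbf E\big[\|Z\Gamma_A\|^2\,\big|\,X\in A\big]\le\sigma^2\Big(\frac{2\log(1/p_A)}\lambda+\frac D{1-\lambda}\Big).$$
Insert this in (6), use $\sum_Ap_A\log(1/p_A)\le\log k$, and optimize over $\lambda$.

(b) Expand each $\Gamma_A$ in an orthonormal basis of its range. By (6) it suffices to show, for any unit vectors $u_1,\dots,u_k$, that $\mathbf E\max_i(Zu_i)^2\lesssim t_0^2$, where $t_0:=\min(k,\ell)^{1/p}$.

We use the Fuk–Nagaev truncation. Put $q:=ap/2>1$, so that $k\le t_0^{2q}$. Since $\max_i|u_{ij}|^p\le\min(1,\sum_iu_{ij}^2)$,
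$$P\big(\max_{i,j}|u_{ij}Z_j|>t/q\big)\le C(q/t)^p\sum_j\max_i|u_{ij}|^p\le Cq^p(t_0/t)^p.$$

Bennett's inequality (Boucheron et al., 2013, Theorem 2.9) implies the following. If independent variables are at most $y$, have nonpositive means, and have second moments summing to at most 1, then their sum exceeds $t$ with probability at most $(e/(ty))^{t/y}$. Apply this with $y=t/q$ to the variables $\pm u_{ij}Z_j1\{\pm u_{ij}Z_j\le y\}$, for each $i$ and each sign. We obtain
$$P\big(\max_i|Zu_i|>t\big)\le Cq^p(t_0/t)^p+2(eq)^q(t_0/t)^{2q}.$$
Both exponents exceed 2. Integrating against $2t\,dt$ over $t\ge t_0$ finishes the proof. ∎

### 7.2 Proof of Lemma 1

We construct random mechanisms that are independent of $c$, and bound the Bayes risk.

*The mechanism for $X$.* Let $\nu$ be the law of $Z$ and $\nu_i$ its law given $T=i$. Draw a uniform permutation $\pi$ of $\{1,\dots,k\}$. Let $X\sim\frac1k\sum_iP_i$, and given $X=x\in A_i$ let
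$$Z\sim\varphi(x)\,\nu_{\pi(i)}+(1-\varphi(x))\,\nu .$$
Since $\int\varphi\,dP_i$ does not depend on $i$, the marginal law of $Z$ is $\nu$. Disintegration gives a kernel from $Z$ to $X$.

Call $\omega=(\pi,c)$ a *state*, and put $\xi_i(\omega):=m_{\pi(i)}c$. Given $X=x\in A_i$, the variable $Zc$ has mean $\varphi(x)\xi_i(\omega)$. Let $W_\omega(x)$ be its conditional law after subtracting this mean.

*The mechanism for $Y'$.* Let $\omega_1$ be the true state. Independently draw copies $\omega_2,\dots,\omega_N$ of it, and a uniform $\theta\in[-\delta,\delta]^k$. Given $X=x$, let $Y'$ be $g_\theta(x)$ plus independent draws from $W_{\omega_2}(x),\dots,W_{\omega_N}(x)$. Outside the sets $A_i$ add no noise. Then $Y'$ has finite variance, the causal function is $g_\theta$, and neither mechanism depends on $c$.

Put $v:=\theta+\xi(\omega_1)$. Given $X=x\in A_i$, the law of $Y$ is $W_{\omega_1}(x)*\dots*W_{\omega_N}(x)$, shifted by $v_i\varphi(x)$. So $P_{X,Y}$ is determined by $v$ and the *unordered* list $\Omega$ of the $N$ states. The functions $\varphi1_{A_i}$ are orthogonal with squared norm $\eta/k$, and $\theta=v-\xi(\omega_1)$. Therefore
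$$R_\ell(\mathcal F)\ge\frac\eta k\,\mathbf E\,{\rm tr\,Cov}\big(\xi(\omega_1)\,\big|\,v,\Omega\big).$$

*The list becomes useless.* Call $\omega$ compatible with $v$ if $\|v-\xi(\omega)\|_\infty\le\delta$. Since $\theta$ is uniform, the law of $\omega_1$ given $v$ is the prior conditioned on compatibility. For almost every observed $v$, compatibility has prior probability $p(v)>0$.

Given $v$, the number $N'$ of compatible states in the list is $1+{\rm Bin}(N-1,p(v))$. Given also their indices, these states are i.i.d. from the law of $\omega_1$ given $v$, and independent of the other states. Thus, given $(v,\Omega)$, the true state is uniform among them. The formula for the mean of an empirical variance gives
$$\mathbf E\,{\rm tr\,Cov}(\xi(\omega_1)|v,\Omega)=\mathbf E\big[(1-1/N')\,{\rm tr\,Cov}(\xi(\omega_1)|v)\big].$$
Let $N\to\infty$ and write $\xi=\xi(\omega_1)$. By dominated convergence,
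$$R_\ell(\mathcal F)\ge\frac\eta k\,\mathbf E\,{\rm tr\,Cov}(\xi|v).\tag{7}$$

*The regression function does not reveal $\xi$.* Split $\{1,\dots,k\}$ into blocks of size $B$. Reveal $c$ and the image of each block under $\pi$, as a set. This can only decrease the right side of (7). The orders within the blocks remain independent and uniform.

For one block, let $\xi_{\max}$ be the largest $|\xi_i|$, let $\bar\xi$ be the mean of the $\xi_i$, and let $\Delta:=\sum_i(\xi_i-\bar\xi)^2$. If $|v_i|\le\delta-\xi_{\max}$ throughout the block, then all orders are compatible. The posterior order is then uniform, and the block contributes $\Delta$ to the trace. Given $\xi$, this event has probability at least $1-B\xi_{\max}/\delta$.

The variables $\xi_1,\dots,\xi_k$ are exchangeable, sum to zero, and have second moment $\tau^2$. So $\mathbf E\xi_1\xi_2\le0$, whence $\mathbf E\Delta\ge(B-1)\tau^2$. By (5),
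$$\mathbf E[\Delta\,\xi_{\max}]\le B\,\mathbf E\xi_{\max}^3\le\sqrt3B^2\tau^3.$$
Each of the $k/B$ blocks thus contributes at least $(B-1)\tau^2-2B^3\tau^3/\delta$ in expectation. Together with (7) this proves (3).

For (4), replace $T$ by an independent uniform label with a suitable probability. This scales all $m_i$ by any desired common factor in $[0,1]$. We can therefore reduce $\tau$ to $\min(\tau,\delta/32)$ and apply (3) with $B=2$. ∎

### 7.3 Proof of Theorem 3

Let $k$ be a $d$-th power, and divide $[0,1]^d$ into $k$ equal cubes. Fit polynomials of degree at most $\lceil s\rceil-1$ on each cube. Then $D$ depends only on $s$ and $d$. By Taylor's theorem and (2),
$$R_\ell(\mathcal H^s)\le C_{s,d}\,k^{-2s/d}+\frac V\ell\sup_{\rm mechanisms}d_{\rm eff}.\tag{8}$$

For the lower bounds, fix a nonzero smooth $\psi:[0,1]^d\to[0,1]$ supported in the interior. Let $\varphi$ consist of a rescaled copy of $\psi$ on each cube, and let $P_i$ be uniform on the $i$-th cube. Then $\mathcal H^s$ has $k$ cells with
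$$\delta=\kappa\,k^{-s/d},\qquad\eta=\int\psi^2,\tag{9}$$
where $\kappa>0$ depends only on $\psi,s,d$. The weight $\eta$ can be arbitrarily close to 1, and $P_X$ is uniform.

**(a), upper bound.** If $\sigma^2<\infty$, independence makes $Z$ $\sigma^2$-sub-Gaussian. Take $k=\lceil\ell^{1/(2s)}\rceil^d$ in (8). The first term is $O(1/\ell)$, and Theorem 1(a) gives $d_{\rm eff}\le\sigma^2(d/s)\log\ell+O(\sqrt{\log\ell})$.

**(a), lower bound.** Fix $0<a<\sigma^2$. We construct labels of size $k$ and gain at least $2a\log k$.

Take $b$ disjoint groups of $r$ sources, with sums $S_1,\dots,S_b$. Call the index of the largest sum a *digit*, breaking ties uniformly at random. By symmetry, a digit is a label of size $b$, and $\mathbf E[S_i|\text{digit}=i]=\mathbf E\max_jS_j$. By Cauchy–Schwarz its gain $Q_0$ satisfies
$$Q_0\ge(\mathbf E\max_jS_j)^2/r.\tag{10}$$

Let $\Lambda(\lambda):=\log\mathbf Ee^{\lambda Z_1}$, with convex conjugate $\Lambda^*$. There is an $x\ne0$ with $\Lambda^*(x)<x^2/(2a)$. Otherwise $\Lambda=\Lambda^{**}\le a\lambda^2/2$, contradicting $a<\sigma^2$. Replacing $Z$ by $-Z$ if necessary, assume $x>0$. Choose $h$ with $\Lambda^*(x)<h<x^2/(2a)$, and set $b:=\lceil e^{rh}\rceil$.

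Cramér's theorem, which requires no exponential moments (Dembo and Zeitouni, 1998, Corollary 2.2.19), states that $r^{-1}\log P(S_1\ge rx)\to-\Lambda^*(x)$. Hence $P(\max_jS_j\ge rx)\to1$ as $r\to\infty$. Since $\mathbf E|S_1|\le\sqrt r$, it follows that
$$\mathbf E\max_jS_j\ge rx\,P(\max_jS_j\ge rx)-\mathbf E|S_1|=(1-o(1))\,rx.$$
By (10), we can fix $r$ so large that $Q_0\ge2a\log b$.

Now combine $J$ digits built from disjoint sources. They form a label of size $k=b^J$ and gain $JQ_0\ge2a\log k$. Let $J$ be the largest multiple of $d$ with $k^{s/d}\le\sqrt\ell/\log^2\ell$. Only $Jbr=O(\log\ell)$ sources are needed, and $\log k\sim\frac d{2s}\log\ell$. By (9),
$$\delta\ge\kappa\frac{\log^2\ell}{\sqrt\ell},\qquad(1-o(1))\,aV\frac ds\frac{\log\ell}\ell\le\tau^2=O\Big(\frac{\log\ell}\ell\Big).\tag{11}$$
In particular $\tau/\delta\to0$. Applying (3) with $B$ a fixed power of $b$ gives
$$\liminf_{\ell\to\infty}\frac\ell{\log\ell}R_\ell(\mathcal H^s)\ge\eta\,(1-1/B)\,aV\,\frac ds .$$
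Let $B\to\infty$, $\eta\to1$ and $a\uparrow\sigma^2$.

**(b).** Define $k_*$ by $k_*^{-2s/d}=k_*^{2/p}/\ell$. This common value is $\ell^{-ps/(ps+d)}$. Use Theorem 1(b) in (8), once with $k\asymp k_*$ and once with $k\asymp\ell^{d/(2s)}$. This gives the two upper bounds.

For the lower bound, let $k$ be the largest even $d$-th power not exceeding $\min(k_*,\ell)$. For one choice of sign, $P(\pm Z_1>k^{1/p})\gtrsim1/k$. For that sign, $\max_{j\le k}(\pm Z_j)$ exceeds $k^{1/p}$ with probability bounded away from zero, and its negative part has mean at most 1. By (10) with $r=1$ and $b=k$, there is a label with $\tau^2\gtrsim k^{2/p}/\ell$ once $\ell$ is large. Since $k\le k_*$, also $\delta^2\gtrsim k^{2/p}/\ell$. Now (4) gives $R_\ell\gtrsim\min(k_*,\ell)^{2/p}/\ell$, as claimed.

**(c).** Take an even $d$-th power $k\asymp\ell^{d/(2s+d)}$. The upper bound follows from (8) and $d_{\rm eff}\le kD$. For the lower bound, let the first $k/2$ coordinates of $Z$ be uniform on the $k$ points $\pm\sqrt{k/2}\,e_j$. Let the remaining coordinates be independent standard Gaussians. The covariance is $I$, and the chosen point is a label of size $k$ and gain $k/2$. Apply (4). ∎

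### 7.4 Theorem 3(a) with bounded variance

Use the label and cells of (11), and the mechanism for $X$ from Section 7.2 with $\pi$ the identity. Draw an independent copy $c'$ of $c$. Call $c'$ *good* if $\max_i|m_ic'|\le\delta$, and likewise for $c$.

If $c'$ is good, let $Y'$ given $X$ be a fresh draw from the conditional law of $Zc'$. Otherwise let $Y'=0$. In both cases $g\in\mathcal H^s$ and ${\rm Var}(Y')\le V$.

When both vectors are good, exchanging them leaves $P_{X,Y}$ unchanged. Averaged over the exchange, any estimator then has error at least $\frac14\|\mathbf E[Z|X](c-c')\|^2$. This quantity is at most $V$ and has mean $\eta\tau^2/2$. By (5), the risk is therefore at least
$$\eta\tau^2/2-4Vk\,e^{-\delta^2/(2\tau^2)}.$$
The last term is $o(1/\ell)$, because $k$ is polynomial in $\ell$ and $\delta^2/\tau^2\gtrsim\log^3\ell$. The lower limit in Theorem 3(a) thus remains at least $\sigma^2Vd/(2s)$. ∎

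### 7.5 Proof of Theorem 4

Put $\gamma:=\sup_{|S|\le2^\ell}\gamma_2(S)$. We may assume that $\mathcal X$ has at least two points, so $0<\gamma<\infty$. The term involving $g$ in (1) has mean zero over $c$. Hence
$$G_\ell=2\sup_{\rm mechanisms}\mathbf E_c\sup_{f\in{\rm Lip}}\mathbf E[f(X)Z]\,c.$$

**Upper bound.** An $\varepsilon$-separated set of $2^\ell$ points has $\gamma_2\ge\varepsilon\sqrt{\ell/2}$. To see this, take the largest $n$ with $2^n<\ell$, or $n=0$ if $\ell=1$. Some cell of $\mathcal A_n$ must then contain two points.

So for $\varepsilon:=2\gamma/\sqrt\ell$, a maximal $\varepsilon$-separated set $S$ has fewer than $2^\ell$ points. Let $X'$ be a point of $S$ nearest to $X$. By Cauchy–Schwarz, replacing $X$ by $X'$ changes $\mathbf E[f(X)Z]c$ by at most $\varepsilon\sqrt V=2\gamma\sqrt{V/\ell}$.

Choose partitions $\mathcal A_n$ of $S$ that attain $\gamma_2(S)$ up to a factor 2. They eventually consist of singletons. For $A\in\mathcal A_n$, fix a point $x_A\in A$, let $A^-$ be the parent cell, and put $p_A:=P(X'\in A)$ and $m_A:=\mathbf E[Z|X'\in A]$. Cells with $p_A=0$ are omitted. Jensen's inequality gives $e^{m_Au}\le e^{\|u\|^2/2}/p_A$ for all $u$, so $\|m_A\|^2\le2\log(1/p_A)$.

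Since $\mathbf EZ=0$, telescoping yields
$$\mathbf E[f(X')Z]c=\sum_{n\ge1}\sum_{A\in\mathcal A_n}\big(f(x_A)-f(x_{A^-})\big)\,p_A\,m_Ac .$$
Consequently
$$\mathbf E_c\sup_f\mathbf E[f(X')Z]c\le\sqrt{\frac V\ell}\sum_{n\ge1}\sum_{A\in\mathcal A_n}{\rm diam}(A^-)\,p_A\sqrt{2\log(1/p_A)}.$$

Write $N_n:=2^{2^n}$. The cells with $p_A\ge N_n^{-4}$ contribute to the double sum at most
$$\sqrt{8\log2}\ \mathbf E\sum_{n\ge1}2^{n/2}{\rm diam}\,A_{n-1}(X')\lesssim\gamma.$$
For the other cells, $p_A\sqrt{2\log(1/p_A)}\le\sqrt{p_A}\le N_n^{-2}$. They contribute at most ${\rm diam}(S)\sum_{n\ge1}N_n^{-1}\le\gamma$.

**Lower bound.** We use the tree form of the majorizing measure theorem. See the separated trees in Talagrand (2021, Section 3.1), or Borst et al. (2021, Theorem 1.3 and the remark after it) with packing parameter $1/40$.

**Lemma 2 (separated trees; Talagrand).** There is a universal $K$ with the following property. Every finite metric space $S$ admits a rooted tree whose leaves are distinct points of $S$, and whose inner nodes $A$ have $b_A\ge2$ children and weights $w_A>0$, such that:

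1. leaves below different children of $A$ have distance at least $w_A$;
2. $w_{A'}\le w_A/4$ for every inner child $A'$ of $A$;
3. $\sum_Aw_A\sqrt{\log b_A}\ge\gamma_2(S)/K$ along every path from the root to a leaf.

Take such a tree for a set $S$ with $|S|\le2^\ell$. At each inner node keep $2^{J_A}$ children, where $J_A:=\lfloor\log_2b_A\rfloor\ge\frac12\log b_A$, and index them by sign strings.

Form a stream of fair signs from ${\rm sign}\,Z_1,\dots,{\rm sign}\,Z_\ell$, followed by independent coin flips. Descend from the root, using the next $J_A$ signs to choose a child of $A$. Let $X$ be the leaf reached. A leaf that requires $n$ signs has probability $2^{-n}$, and there are at most $2^\ell$ leaves. So with probability at least $1/2$, the descent uses no coin flips.

For a leaf $x$ and an ancestor $A$, define $u_A(x)\in\mathbb R^\ell$ as follows. If the step from $A$ towards $x$ uses no coin flips, then $u_A(x)$ has the signs of this step, divided by $\sqrt{J_A}$, in the positions read, and zeros elsewhere. Otherwise $u_A(x)=0$. This vector depends on $x$ only through the chosen child of $A$. Set
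$$f_c(x):=\frac38\sum_{A\text{ ancestor of }x}w_A\,{\rm sign}\big(u_A(x)^Tc\big).$$
If $A$ is the last common ancestor of the leaves $x$ and $y$, then properties 2 and 1 give
$$|f_c(x)-f_c(y)|\le\tfrac38\cdot2\cdot\tfrac43\,w_A\le\rho(x,y).$$
So $f_c$ extends to a member of ${\rm Lip}$.

For a unit vector $u$, rotation invariance gives $\mathbf E_c[{\rm sign}(u^Tc)\,c]=\mathbf E_c|c_1|\cdot u$. Thus
$$\mathbf E_c\,\mathbf E[f_c(X)Z]c=\frac38\,\mathbf E_c|c_1|\ \mathbf E\sum_{A\text{ ancestor of }X}w_A\,Zu_A(X).$$
If $u_A(X)\ne0$, then $Zu_A(X)$ is $J_A^{-1/2}$ times a sum of $J_A$ magnitudes $|Z_j|$. The magnitudes are independent of $X$, so this term has conditional mean $\sqrt{2J_A/\pi}$ given $X$.

All terms are nonnegative, so we may restrict to descents without coin flips. By property 3, the last expectation is then at least $\gamma_2(S)/(2K\sqrt\pi)$. Finally $\mathbf E_c|c_1|\ge\sqrt{V/(3\ell)}$ by (5). Taking the supremum over $S$ completes the proof. ∎
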